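# A Logarithmic Memory Threshold in the Large Deviations Performance of Predictors for Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sabbag and Merhav proved that, for a finite, irreducible, aperiodic first-order Markov source, predictors with any fixed memory size have the same optimal excess-loss exponent as predictors with memory size one. We compare the probabilities themselves, and let the memory grow with the sequence length $n$. At every loss level strictly between the least expected and the least worst-case loss rate, a time-invariant predictor with memory size one is within a constant factor of the best time-varying predictor with memory size $\varepsilon\ln n$, for some $\varepsilon>0$. The order $\ln n$ cannot be improved in general. We characterize the levels at which memory $O(\ln n)$ gains an unbounded factor, and construct predictors that obtain this gain. At all other levels in the range, even memory $\varepsilon\sqrt n$ gains only a constant factor.

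## 1 Introduction

A predictor with memory size $k$ guesses each source symbol from the $k$ symbols before it, by a rule that may change with time. We judge it by the probability that its total loss over $n$ steps reaches $nd$. For first-order Markov sources, Sabbag and Merhav [1] showed that the best exponent of this probability is the same for every fixed $k\ge1$. They left the case of infinite memory open, and asked whether their design reduces to repeating a single prediction function. Earlier studies of this criterion concern binary prediction [2] and zero-delay source coding [3].

Exponents for history-dependent strategies are known in neighboring problems, notably for controlled i.i.d. processes (Shimkin [4]) and portfolio selection (Nagai [5]). We show by a short argument that infinite memory does not improve the exponent here either, except possibly at one boundary level. The effect of memory must therefore be sought in the factor in front of the exponential.

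That factor is our main subject. For a single prediction function it has the Bahadur–Rao order $n^{-1/2}$ [6]. We prove that no predictor with memory $\varepsilon\ln n$ improves this order, and we determine exactly when memory $O(\ln n)$ does.

The gain has an unusual origin. Predictions do not affect the source, but they do affect the tilted law that governs the excess-loss event. Under that law, a predictor can use the source sequence to store its accumulated loss. This is a form of signaling through actions, in the spirit of Witsenhausen [7]. To exploit the stored value we use variance control of martingales, an idea from Gurel-Gurevich, Peres and Zeitouni [8] and Armstrong and Zeitouni [9], who place no limit on memory.

## 2 Notations and Conventions

Let $\{X_t\}_{t\in\mathbb Z}$ be a stationary, irreducible, aperiodic Markov chain on an alphabet $\mathcal X$ of size $A$, with transition probabilities $\Pi(z|x)$. A word is *admissible* if it has positive probability. Fix $L\geq 1$ such that any two symbols can be joined admissibly through exactly $L$ intermediate symbols.

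The prediction alphabet $\hat{\mathcal X}$ has size $B$, and the loss function is $\rho:\mathcal X\times\hat{\mathcal X}\to[0,d_{\max}]$. Let $\mathcal F_k$ be the set of maps $\mathcal X^k\to\hat{\mathcal X}$. A predictor with memory size $k$ outputs $\hat X_t=F_t(X_{t-k}^{t-1})$, where $F_t\in\mathcal F_k$ may depend on $n$. For $k=\infty$ it may use the whole past. Put
$$Y_t=\sum_{j=1}^t\big(\rho(X_j,\hat X_j)-d\big),\qquad P_n^k(d)=\inf_{F_1,\dots,F_n}\Pr\{Y_n\ge0\}.$$

For $F\in\mathcal F_1$, let $e^{\Lambda_F(\xi)}$ be the Perron eigenvalue of the matrix with entries $\Pi(z|x)e^{\xi\rho(z,F(x))}$. The function $\Lambda_F$ is analytic, and it is either affine or has $\Lambda_F''>0$ everywhere. Define
$$\Lambda=\min_F\Lambda_F,\qquad J_F(d)=\sup_{\xi\ge0}[\xi d-\Lambda_F(\xi)],\qquad J(d)=\max_FJ_F(d).$$
Thus $J$ is the exponent of time-invariant predictors from [1, Remark 1]. The least expected and least worst-case loss rates are
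$$d_0=\min_F\Lambda_F'(0),\qquad d_1=\min_F\lim_{\xi\to\infty}\Lambda_F'(\xi).$$
We have $J(d)=0$ for $d\le d_0$ and $J(d)=\infty$ for $d>d_1$. Every $J_F$ is finite and continuous below $d_1$.

Let $d_0<d<d_1$. Call $F\in\mathcal F_1$ *optimal* if $J_F(d)=J(d)$. Its *slope* $\xi_F>0$ solves $\Lambda_F'(\xi_F)=d$, and its *variance* is $\sigma_F^2=\Lambda_F''(\xi_F)>0$. Equivalently, $J_F'(d)=\xi_F$ and $J_F''(d)=\sigma_F^{-2}$.

- The level $d$ is *regular* if all optimal functions have the same slope and the same variance.
- A *tie* is a pair of optimal functions $F,F'$ with the same slope such that $\rho(z,F(x))\ne\rho(z,F'(x))$ for some admissible word $xz$.

Positive constants $c,C$ may change from line to line. They never depend on $n$, $k$ or the predictor.

## 3 Excess-Loss Probability of Finite-Memory Predictors

**Theorem 1.** *Let $d_0<d<d_1$. There are $\varepsilon,c,C>0$, depending only on $\Pi,\rho,d$, with the following properties.*

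*(a) For all large $n$ and all $1\le k\le\varepsilon\ln n$,*
$$c\,n^{-1/2}e^{-nJ(d)}\le P_n^k(d)\le P_n^1(d)\le C\,n^{-1/2}e^{-nJ(d)}.\tag{3.1}$$
*The upper bound is met by using any one optimal function at every step.*

*(b) If there is no tie, then (3.1) holds for all large $n$ and all $1\le k\le\varepsilon\sqrt n$. If $d$ is regular, it holds for all large $n$ and all $1\le k\le\infty$.*

*(c) If there is a tie and $d$ is not regular, then $P_n^k(d)/P_n^1(d)\to0$ for $k=\lceil C\ln n\rceil$.*

Case (c) does occur (Remark 1), so the order $\ln n$ in (a) is best possible. Along the way we obtain the exponent for unbounded memory.

**Proposition 1.** *For every $d\ne d_1$ and every sequence $1\le k_n\le\infty$, we have $-\frac1n\ln P_n^{k_n}(d)\to J(d)$.*

Section 3.1 proves Proposition 1 and parts (a) and (b). Part (c) follows from the construction in Section 3.2.

### 3.1 Proofs

The first lemma is the risk-sensitive optimality equation of Howard and Matheson [10]. It is a stationary form of the backward recursion in [1].

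**Lemma 1.** *There are positive vectors $h_\xi$, $\xi\ge0$, with $\ln h_\xi$ locally Lipschitz in $\xi$, such that*
$$\kappa_\xi(x,a):=\sum_z\Pi(z|x)e^{\xi\rho(z,a)-\Lambda(\xi)}\frac{h_\xi(z)}{h_\xi(x)}\ge1\quad\text{for all }x,a.$$
*Moreover, $\Lambda_F(\xi)=\Lambda(\xi)$ if and only if $\kappa_\xi(x,F(x))=1$ for all $x$.*

*Proof.* Let $h_\xi$ be the normalized Perron vector of a minimizing $F$. If $\kappa_\xi(x,a)<1$, changing $F(x)$ to $a$ would strictly lower the Perron eigenvalue, by irreducibility. Likewise, a function that uses a pair with $\kappa_\xi>1$ has a strictly larger eigenvalue. Hence $h_\xi$ is the Perron vector of every minimizer. By analyticity, a compact interval splits into finitely many closed intervals, on each of which one $F$ is a minimizer. This gives the Lipschitz property. ∎

**Proof of Proposition 1.** Chernoff's bound for a fixed $F$ shows that the exponent is at least $J(d)$. This settles $d>d_1$.

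For the converse, let $d<d'<d_1$ and choose $K$ with $K(d'-d)>J(d')$. Given any predictor, put $r_t=\rho(X_t,\hat X_t)-d'$. We select tilts by online gradient descent [11]: $\xi_1=0$, and $\xi_{t+1}$ is the point of $[0,K]$ nearest to $\xi_t-r_t/\sqrt n$. For $\xi\in[0,K]$,
$$(\xi_{t+1}-\xi)^2\le(\xi_t-\xi)^2-2(\xi_t-\xi)r_t/\sqrt n+r_t^2/n.$$
Summing with $\xi=0$ and with $\xi=K$ gives $\sum\xi_tr_t\le K\min(0,\sum r_t)+O(\sqrt n)$.

By Lemma 1, $e^{\xi_tr_t}h_{\xi_t}(X_t)/h_{\xi_t}(X_{t-1})$ has conditional mean at least $e^{-J(d')}$ given the past. The product of the ratios of $h$ is $e^{O(\sqrt n)}$, by the Lipschitz property. Therefore
$$e^{-nJ(d')-O(\sqrt n)}\le Ee^{K\min(0,\sum r_t)}\le\Pr\{Y_n\ge0\}+e^{-K(d'-d)n}.$$
Let $n\to\infty$ and then $d'\downarrow d$. The argument also applies conditionally on any value of $X_0$. ∎

**Change of measure.** From now on fix $d\in(d_0,d_1)$ and write $J=J(d)$. The function $H(\xi)=J+\Lambda(\xi)-\xi d$ is nonnegative on $[0,\infty)$. Its zero set $\Xi$ is the finite set of slopes of optimal functions. Fix $K>\max\Xi$ with $H(K)>J$. Since the variances are positive,
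$$H(\xi)\ge c\operatorname{dist}(\xi,\Xi)^2\qquad(0\le\xi\le K).\tag{3.2}$$

Let $Q_\xi(z|x,a)$ be the probability kernel proportional to $\Pi(z|x)e^{\xi\rho(z,a)}h_\xi(z)$. Given a predictor, $Q_\xi$ also denotes the law under which the symbols up to time $0$ follow the source, and each later $X_t$ is drawn from $Q_\xi(\cdot|X_{t-1},\hat X_t)$. Up to time $n$,
$$\frac{d\Pr}{dQ_\xi}=e^{-nJ+nH(\xi)-\xi Y_n}\,\frac{h_\xi(X_0)}{h_\xi(X_n)}\prod_{t=1}^n\kappa_\xi(X_{t-1},\hat X_t).\tag{3.3}$$
For $\xi\in\Xi$, a prediction $a$ made after the symbol $x$ is *tight* if $\kappa_\xi(x,a)=1$.

**Lemma 2.** *Let $\xi\in\Xi$, and work under $Q_\xi$.*

*(i) There is a function $g$ on $\mathcal X$ such that the increment of $M_t=Y_t+g(X_t)$ has conditional mean zero whenever the prediction is tight.*

*(ii) Let $v(x,a)$ be the conditional variance of that increment, and let $\sigma^2$ be the least variance of an optimal function with slope $\xi$. There is a function $q$ such that, for all tight pairs,*
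$$v(x,a)+\sum_zQ_\xi(z|x,a)q(z)-q(x)\ge\sigma^2.$$
*Equality holds if $d$ is regular.*

*(iii) There is $\omega_0>0$ with the following property. Let $S$ be the increment of $Y$ over $\ell$ steps of one optimal function with slope $\xi$. Condition on the two end symbols, and then on any event of conditional probability at least $3/4$. For large $\ell$,*
$$ES^4\le C\ell^2,\qquad |Ee^{i\omega S}|\le1-c\min(\omega^2\ell,1)\quad(|\omega|\le\omega_0).$$

*Proof.* By Lemma 1, the functions that make only tight predictions are exactly the optimal functions with slope $\xi$. Each defines an irreducible aperiodic chain under $Q_\xi$, in which $Y$ has drift $\Lambda_F'(\xi)-d=0$ and asymptotic variance $\sigma_F^2$.

Given a reward $r(x,a)$, choose among these functions one with the least stationary mean reward $\bar r$. Let $f$ solve its Poisson equation. Changing its prediction at one symbol $x$ to a tight $a$ changes the mean reward by a positive multiple of
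$$r(x,a)+\sum_zQ_\xi(z|x,a)f(z)-f(x)-\bar r.$$
This expression is therefore nonnegative, and it vanishes if all the stationary means agree. Taking $r$ to be the mean increment of $Y$ gives (i). Taking $r=v$ gives (ii).

In (iii), the conditioning given the first symbol has probability at least $c$. The moment bound thus follows from (i) and Burkholder's inequality. The matrix with entries $Q_\xi(z|x,F(x))e^{i\omega(\rho(z,F(x))-d)}$ has leading eigenvalue $1-\sigma_F^2\omega^2/2+O(|\omega|^3)$. For small $\omega$, the rest of its spectrum stays in a smaller disc. So, given the end symbols, the characteristic function of $S$ has modulus at most $Ce^{-c\omega^2\ell}$ for $|\omega|\le\omega_0$.

After the further conditioning, the characteristic function $\varphi$ satisfies $|\varphi(\omega)|\le\frac43(Ce^{-c\omega^2\ell}+\frac14)$. This is at most $1/2$ for $C'/\sqrt\ell\le|\omega|\le\omega_0$. Smaller $\omega$ are covered by iterating the elementary inequality $1-|\varphi(2\omega)|^2\le4(1-|\varphi(\omega)|^2)$. ∎

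**The direct part.** Esseen's inequality [12, Ch. III] states that every random variable $W$ satisfies
$$\sup_u\Pr\{u\le W\le u+1\}\le C(\omega_0)\int_{-\omega_0}^{\omega_0}|Ee^{i\omega W}|\,d\omega.\tag{3.4}$$
Use one optimal function throughout, with slope $\xi$. Apply Lemma 2(iii) to blocks of a large fixed length, which are independent given their end symbols. This gives $|E_{Q_\xi}e^{i\omega Y_n}|\le e^{-cn\omega^2}$ for $|\omega|\le\omega_0$. By (3.3) and (3.4),
$$\Pr\{Y_n\ge0\}\le Ce^{-nJ}\sum_{j\ge0}e^{-\xi j}n^{-1/2},$$
which is the upper bound in (3.1).

**Reduction to one slope.** The next lemma shows that Chernoff's bound is nearly exact for every predictor with short memory.

**Lemma 3.** *For large $n$, every predictor with finite memory size $k$ satisfies*
$$\Pr\{Y_n\ge0\}\ge n^{-1}e^{-Ck}\min_{0\le\zeta\le K}Ee^{\zeta Y_n}.$$

*Proof.* We may assume $\Pr\{Y_n\ge0\}<1/2$. Let $\mu_\zeta$ be the law of $X_{1-k}^n$ with density $e^{\zeta Y_n}/Ee^{\zeta Y_n}$ relative to the source. By (3.3),
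$$\mu_K\{Y_n<0\}\le1/Ee^{KY_n}\le Ce^{-n(H(K)-J)}.$$
By continuity, some $\zeta\in[0,K]$ has $\mu_\zeta\{Y_n\ge0\}=1/2$.

Let $u,w$ be admissible words indexed by $1-k,\dots,n$, and let $-k-L\le s\le n$. Define $u\circ_sw$ to agree with $u$ at indices up to $s$ and with $w$ at indices above $s+L$. The gap is filled admissibly by a fixed rule. As $s$ increases, this word passes from $w$ to $u$, and each step changes $Y_n$ by at most $(k+L+1)d_{\max}$. Hence, if $Y_n(u)\ge0>Y_n(w)$, some $s$ gives $0\le Y_n(u\circ_sw)\le Ck$.

Map $(u,w)$ to $(u\circ_sw,\ w\circ_su)$ for this $s$. The product of the two source probabilities changes by a bounded factor, and the sum of the two values of $Y_n$ changes by at most $Ck$. So the $\mu_\zeta\times\mu_\zeta$ probability falls by a factor of at most $e^{Ck}$. Each image has at most $(n+k+L+1)A^{2L}$ preimages. The pairs being mapped have total probability $1/4$, and so
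$$\mu_\zeta\{0\le Y_n\le Ck\}\ge n^{-1}e^{-Ck}.$$
Undoing the tilt proves the lemma. ∎

**Lemma 4.** *Let $n$ be large and $k\le\sqrt n$. Suppose a predictor with memory size $k$ has $\Pr\{Y_n\ge0\}\le e^{-nJ}$. Then, for some $\xi\in\Xi$, the number $R$ of its non-tight predictions satisfies $E_{Q_\xi}R\le C(k+\ln n)$.*

*Proof.* Put $b=k+\ln n$. By Lemma 3 and (3.3), some $\zeta\in[0,K]$ satisfies
$$e^{nH(\zeta)}\,E_{Q_\zeta}\prod_t\kappa_\zeta(X_{t-1},\hat X_t)\le e^{Cb}.$$
Both factors are at least one. By (3.2), there is $\xi\in\Xi$ with $(\zeta-\xi)^2\le Cb/n$, which tends to zero. By continuity, $\kappa_\zeta\ge e^c$ on the pairs that are not tight for $\xi$. Thus $E_{Q_\zeta}e^{cR}\le e^{Cb}$.

The kernels $Q_\xi$ and $Q_\zeta$ have the same support and differ by $O(|\xi-\zeta|)$. Their relative entropy over $n$ steps is therefore $D(Q_\xi\|Q_\zeta)\le Cn(\xi-\zeta)^2\le Cb$. Finally, the entropy inequality gives
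$$cE_{Q_\xi}R\le D(Q_\xi\|Q_\zeta)+\ln E_{Q_\zeta}e^{cR}\le Cb.\qquad∎$$

We also need a local limit estimate, obtained by the usual smoothing method.

**Lemma 5.** *Fix positive $c,C,\omega_0,\Theta$. Let $n^{1/4}\le\ell\le2\sqrt n$. Let $W$ be a sum of between $cn/\ell$ and $n/\ell$ independent variables $V$, each satisfying*
$$EV^4\le C\ell^2,\qquad |Ee^{i\omega V}|\le1-c\min(\omega^2\ell,n^{-1/3})\quad(|\omega|\le\omega_0).\tag{3.5}$$
*There are $C_0,c_0>0$, depending only on the fixed constants, such that for large $n$ and $|u|\le\Theta\sqrt n$,*
$$\Pr\{u\le W-EW\le u+C_0\}\ge c_0n^{-1/2}.$$

*Proof.* Letting $\omega\to0$ in (3.5) gives $\operatorname{Var}V\ge2c\ell$. Thus $\operatorname{Var}W$ has order $n$, and Lyapunov's condition holds. For large $C_0$, the function
$$\chi(y)=\Big(1-\frac{4y^2}{C_0^2}\Big)\Big(\frac{\sin(\omega_0y/4)}{\omega_0y/4}\Big)^4$$
has positive integral and lies below the indicator of $[-C_0/2,C_0/2]$. Its Fourier transform is supported in $[-\omega_0,\omega_0]$, where $|Ee^{i\omega W}|\le e^{-c'n\omega^2}+e^{-c'n^{1/6}}$.

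Consider any subsequence on which $\operatorname{Var}W/n$ and $u/\sqrt n$ converge. By Fourier inversion, the central limit theorem and dominated convergence, $\sqrt n\,E\chi(W-EW-u-C_0/2)$ tends to $\int\chi$ times a value of a Gaussian density. These limits are bounded away from zero, which proves the claim. ∎

Now take a predictor with $k\le\sqrt n$. In proving the lower bound in (3.1), we may assume the hypothesis of Lemma 4. Write $Q=Q_\xi$ for the slope it supplies. By Lemma 2(i), $Y_n$ differs by $O(R+1)$ from a martingale with bounded increments. Hence $E_Q|Y_n|\le C\sqrt n$.

It suffices to find a $\sigma$-field $\mathcal G$ with the following property.

> (∗) With $Q$-probability at least $1/2$, the conditional law of $Y_n$ given $\mathcal G$ is that of a constant plus a sum as in Lemma 5.

Indeed, for a large constant $\Theta$, we have $|E_Q[Y_n|\mathcal G]|\le\Theta\sqrt n$ with probability at least $3/4$. Lemma 5 then gives $Q\{0\le Y_n\le C_0\}\ge c_0/(4\sqrt n)$, and (3.3) yields the lower bound.

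**The converse for $k\le\varepsilon\ln n$.** Under $Q$, the windows $X_{t-k+1}^t$ form a Markov chain, and every admissible next symbol has probability at least $c$. Choose $\varepsilon$ so small that each of the following has probability at least $p=n^{-1/100}$ for large $n$:

- any admissible window, at any time;
- any transition between two admissible windows in $k+L$ steps;
- any admissible continuation of length $k+O(1)$.

Put $\tau=\lceil n^{1/10}\rceil$. By Doeblin's coupling, the $\tau$-step laws from two windows differ in total variation by at most $(1-p)^{\lfloor\tau/(k+L)\rfloor}=o(p)$. Their entries are at least $p$, so the ratios of corresponding entries lie in $[1/2,2]$.

Call a time $t$ *bad* if $F_t$ is non-tight on some admissible window. There are at most $E_QR/p\le Cn^{1/100}\ln n$ bad times. Divide time into blocks of length $\ell=\lceil n^{1/4}\rceil$ and a remainder. Call a block *good* if it contains no bad time. At least half the blocks are good.

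Let $\mathcal G$ be generated by the symbols outside the good blocks and the last $k$ symbols of each good block. Given $\mathcal G$, the increments $V$ of $Y$ over the good blocks are independent, and the rest of $Y_n$ is constant. It remains to verify (3.5).

Fix a good block and the window preceding it. Over the first $\ell-\tau$ steps, $M$ is a martingale. Its increment has fourth moment at most $C\ell^2$ and, by Lemma 2(ii), variance at least $c\ell$. Conditioning on the final window changes the law of these steps by a density in $[1/2,2]$. Also, $V$ differs from this increment by $O(\tau)=o(\sqrt\ell)$. Thus, given $\mathcal G$, we have $EV^4\le C\ell^2$ and $\operatorname{Var}V\ge c\ell$. Taylor's formula gives (3.5) for $|\omega|\le c/\sqrt\ell$.

For larger $\omega$, we construct two beginnings of the block that end in the same window and have slightly different losses. By Lemma 2(ii), for a large constant $L_0$ there are two admissible beginnings of length $L_0$ whose losses differ by at least $1+(L+2)d_{\max}$. Extend both by $L+1$ symbols so that they end in the same symbol. Their loss difference $\Delta_0$ now lies in $[1+d_{\max},C]$.

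Next, append $k$ common symbols, one at a time. At each step the last symbol $x$ is common, and the two predictions $a,a'$ are tight. Hence
$$\sum_z\Pi(z|x)h_\xi(z)\big(e^{\xi\rho(z,a)}-e^{\xi\rho(z,a')}\big)=0.$$
So some admissible symbol does not increase the loss difference, and some admissible symbol does not decrease it. Choose the former when the difference is at least $\Delta_0$, and the latter otherwise. The difference stays within $d_{\max}$ of $\Delta_0$. Its final value $\Delta$ thus lies in $[1,C_1]$, with $C_1$ independent of $k$.

Given $\mathcal G$, each of the two words has probability at least $p/2$. Since they end in the same window, the corresponding conditional laws of $V$ are translates by $\Delta$. For $|\omega|\le1/C_1$, it follows that
$$|Ee^{i\omega V}|\le1-p+\tfrac p2|1+e^{i\omega\Delta}|\le1-cp\,\omega^2.$$
When $|\omega|\ge c/\sqrt\ell$, we have $p\omega^2\ge n^{-1/3}$ for large $n$. This proves (3.5), hence (∗) and part (a).

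**The converse without ties.** Let $k\le\varepsilon\sqrt n$. With no tie, all tight predictions after a given symbol have the same losses on admissible transitions. They therefore share one kernel $\bar Q(z|x)$.

Put $\ell=\lceil\sqrt n\,\rceil$, and divide time into zones of length $2\ell$ and a remainder. Let $\mathcal G_0$ be generated by all symbols outside the first halves of the zones. Since $\ell\ge k$, the first halves are independent given $\mathcal G_0$, and each affects only the predictions in its own zone.

Call a zone *clean* if all its predictions are tight. Given $\mathcal G_0$, let $\mathcal C$ be the set of first halves that make the zone clean. Let $\nu$ be the law of the first half under the chain $\bar Q$, given the two adjacent symbols. Conditionally on $\mathcal G_0$ and on the zone being clean, its first half has law $\nu(\cdot|\mathcal C)$.

Given the past before a zone, $Q$ and $\bar Q$ assign the same probability to every clean word. They therefore give the same probability $\theta$ to the zone being unclean, and their laws on the zone differ by at most $\theta$ in total variation. Under $\bar Q$, the mean of $\nu(\mathcal C^c)$ is $\theta$. Consequently,
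$$E_Q\,\nu(\mathcal C^c)\le2\,Q\{\text{the zone is not clean}\}.$$

Call a zone *good* if it is clean and $\nu(\mathcal C)\ge3/4$. By Markov's inequality, the expected number of other zones is at most $9E_QR\le C(\varepsilon\sqrt n+\ln n)$. There are about $\sqrt n/2$ zones. For small $\varepsilon$, at least half of them are good with probability at least $1/2$.

Let $\mathcal G$ be generated by $\mathcal G_0$, the set of good zones, and the contents of the other zones. Given $\mathcal G$, the good first halves are independent with laws $\nu(\cdot|\mathcal C)$. Each contributes the increment of $Y$ over the $\ell+1$ transitions that involve it, and the rest of $Y_n$ is constant. Lemma 2(iii) gives (3.5). This proves (∗) and the first statement of (b).

**The converse at a regular level.** Let $\xi$ and $\sigma^2$ be the common slope and variance. We compare the dynamic programming equation with a perturbed Gaussian, as in [9]. Define
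$$U_t(x,y)=\frac{e^{tJ-\xi y}}{h_\xi(x)}\inf\Pr\{y+Y_t\ge0\mid X_0=x\},$$
where the infimum is over predictors with unlimited memory. Then
$$U_{t+1}(x,y)=\min_a\ \kappa_\xi(x,a)\sum_zQ_\xi(z|x,a)\,U_t\big(z,y+\rho(z,a)-d\big).\tag{3.6}$$
Write $\eta=y+g(x)$ and $s=\eta/t$. Set
$$\phi(t,\eta)=t^{-1/2}\exp\Big\{-\frac{\eta^2}{2\sigma^2t}-\frac{\alpha|\eta|^3}{t^2}+\frac\beta{\sqrt t}\Big\},\qquad \Phi_t(x,y)=\phi+\tfrac12q(x)\phi_{\eta\eta}.$$
We choose, in this order, $\alpha$ large, $\beta$ large, $\delta\le1/\alpha$ small, and $t_0$ large. We work in the region $|s|\le2\delta$, $t\ge t_0$.

Differentiation gives
$$\frac{\frac12\sigma^2\phi_{\eta\eta}-\phi_t}{\phi}\ge\alpha|s|^3-\frac{3\alpha\sigma^2|s|}t+\frac\beta2t^{-3/2}\ge\frac\alpha2|s|^3+\Big(\frac\beta2-C\alpha\Big)t^{-3/2}.$$
It also shows that $|\phi_{\eta\eta\eta}|$, $|\phi_{t\eta\eta}|$ and $|\phi_{tt}|$ are almost everywhere at most $C(|s|^3+t^{-3/2})\phi$, with $C$ independent of $\alpha$ and $\beta$. For tight $a$, Taylor's formula and Lemma 2(i),(ii) yield
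$$\sum_zQ_\xi(z|x,a)\Phi_t\big(z,y+\rho(z,a)-d\big)-\Phi_{t+1}(x,y)=\tfrac12\sigma^2\phi_{\eta\eta}-\phi_t+O\big((|s|^3+t^{-3/2})\phi\big).$$
The right side is nonnegative by the choice of $\alpha$ and $\beta$. For non-tight $a$, we have $\kappa_\xi(x,a)\ge1+c$, while all the values of $\Phi$ involved equal $(1+O(\delta+1/t))\phi$. So $\Phi$ satisfies (3.6) with "$\le$" in place of "$=$" whenever $|\eta|\le\delta(t+1)$.

It remains to compare $U$ and $\Phi$ on the boundary. Near $d$, the function $J(\cdot)$ is the maximum of $J_F$ over the functions optimal at $d$. By regularity,
$$J(d-s)=J-\xi s+s^2/(2\sigma^2)+O(|s|^3).$$
Let $C_2$ be $\delta$ plus a bound on the increments of $M$. On the strips $\delta t\le|\eta|\le\delta t+C_2$, Proposition 1 (conditionally on $X_0$) and monotonicity in the level give
$$\tfrac1t\ln U_t\ge-\frac{\delta^2}{2\sigma^2}-C\delta^3-o(1),\qquad\text{while}\qquad\tfrac1t\ln\Phi_t=-\frac{\delta^2}{2\sigma^2}-\alpha\delta^3+o(1).$$
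Thus $U_t\ge\Phi_t$ on the strips for $t\ge t_0$.

The probability in the definition of $U_{t_0}$ is nondecreasing in $y$ and positive on the lower strip. Hence $U_{t_0}\ge c\Phi_{t_0}$ on $|\eta|\le\delta t_0+C_2$, for some $c\in(0,1]$. By (3.6) and induction, $U_t\ge c\Phi_t$ on $|\eta|\le\delta t+C_2$ for all $t\ge t_0$. In particular $U_n(x,0)\ge cn^{-1/2}$, which completes the proof of (b). ∎

### 3.2 Predictor Design

The two functions in a tie are equally good at the exponential scale, but they produce different statistics under $Q_\xi$. A predictor can therefore send messages to its future self by alternating between them. Together with part (a), the following theorem proves part (c).

**Theorem 2.** *Let $d_0<d<d_1$. Suppose that there is a tie and that $d$ is not regular. Then there are predictors with memory size $O(\ln n)$ such that:*

*(i) $\Pr\{Y_n\ge0\}=o(n^{-1/2}e^{-nJ})$;*

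*(ii) if some tie has unequal variances, then $\Pr\{Y_n\ge0\}\le n^{-1/2-\gamma}e^{-nJ}$ for some $\gamma>0$ and all large $n$.*

**Procedure description.** Let $F^0,F^1$ be a tie with slope $\xi$. If possible, choose it with $\sigma_{F^0}<\sigma_{F^1}$. The two kernels under $Q=Q_\xi$ differ. By the ergodic theorem, there is a test on a fixed number $m_0$ of transitions that identifies the function in use with $Q$-error at most $1/20$, from any starting symbol.

At each time $t\le n$, the set of sums of $t$ values of $\rho-d$ has at most $(n+1)^{AB}$ elements. Encode this set by a binary code with length $m=\lceil C_3\ln n\rceil$ and minimum distance at least $m/4$. Such a code exists for large $C_3$, by the Gilbert–Varshamov bound.

Reserve a fixed number $T\ge0$ of steps for a *final phase*. Divide the first $n-T$ steps into frames. Each frame has a *writing part* of $m_0m$ steps, followed by a *free part* of between $\Gamma m$ and $2\Gamma m$ steps, where $\Gamma$ is a large constant. Each frame is also assigned a fixed *pad* in $\{0,1\}^m$.

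The predictor enters a frame with an estimate $y$ of $Y$, equal to $0$ in the first frame. It proceeds as follows.

1. Add the pad to the codeword of $y$, modulo 2. For each resulting bit $b$, use $F^b$ for $m_0$ steps.
2. In the free part, use one of $F^0,F^1$. The choice, specified below, depends on the time, on $y$, and on the symbol preceding the frame.
3. At the end of the frame, discard $y$. Apply the tests to the writing part, remove the pad, and decode to the nearest codeword, obtaining $y'$. Recompute the predictions that steps 1 and 2 would have made from $y'$. Add the resulting increment of $Y$ to $y'$ to obtain the next estimate.

The new estimate depends only on the frame just completed and the symbol before it. The final phase uses only the last estimate and the symbols from the end of the last frame onward. For large $n$, the memory size is therefore at most $C\ln n$, with $C$ independent of $T$.

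*Proof of Theorem 2.* Compare the procedure with the *ideal* predictor, which always uses the true value of $Y$ as its estimate. The two agree until the first decoding error. Under $Q$, the number of test errors in a frame is dominated by a binomial variable with parameters $m$ and $1/20$. A decoding error needs at least $m/8$ test errors. For large $C_3$, the $Q$-probability of any decoding error is thus at most $n^{-2}$.

Let $G(x,y)$ be $e^{TJ-\xi y}$ times the source probability that the ideal final phase, started from symbol $x$ and value $y$, ends with $Y_n\ge0$. All predictions before that phase are tight, and $Y_n\ge0$ requires $Y_{n-T}\ge-Td_{\max}$. Applying (3.3) at time $n-T$ gives
$$e^{nJ}\Pr\{Y_n\ge0\}\le C\,E_Q^{\rm ideal}\,G(X_{n-T},Y_{n-T})+C_Tn^{-2},\tag{3.7}$$
where only $C_T$ depends on $T$. From here on we consider the ideal predictor.

*Case 1: $\sigma_{F^0}<\sigma_{F^1}$.* Take $T=0$ and zero pads, so that $G(x,y)=e^{-\xi y}1\{y\ge0\}$. Fix $\bar\sigma$ strictly between $\sigma_{F^0}$ and $\sigma_{F^1}$, and put $t_0=(\ln n)^5$. At the start of a frame, let $t$ be $t_0$ plus the number of remaining steps. Let $\eta$ be the current value of $M$, and put $s=\eta/(\bar\sigma\sqrt t)$. In the free part, use $F^1$ if $|s|\le1$ and $F^0$ otherwise.

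Over a frame of length $\ell$, the increment of $M$ has conditional mean zero. Write its conditional variance as $r\bar\sigma^2\ell$. Then $r\bar\sigma^2$ is within $O(1/\Gamma)$ of the variance of the function used in the free part. For large $\Gamma$, therefore, $r$ stays in a compact subset of $(0,\infty)$, with $r\ge1+c$ when $|s|\le1$ and $r\le1-c$ otherwise.

Let $\mathcal L_rf=\frac12(rf''+sf'+f)$ and $f_0(s)=e^{-s^2/2}$. For these pairs $(r,s)$,
$$\mathcal L_rf_0=\tfrac12(r-1)(s^2-1)f_0\le-c|s^2-1|f_0.$$
Choose a smooth positive $\psi$ that equals $s^{-2}$ for large $|s|$, with $\psi''(\pm1)$ so negative that $\mathcal L_r\psi\le-c$ near $\pm1$. For large $|s|$ we have $\mathcal L_r\psi\le-\psi/4$. Hence, for small $\beta>0$, the function $f=f_0+\beta\psi$ satisfies $\mathcal L_rf\le-2\delta f$ at all these pairs, for some $\delta\in(0,1)$.

Set $\phi(t,\eta)=t^{-1/2-\delta}f(s)$. Then $\frac12r\bar\sigma^2\phi_{\eta\eta}-\phi_t\le-\delta\phi/t$. Also, $|\partial_t^i\partial_\eta^j\phi|\le C\phi\,t^{-i-j/2}$ for $i+j\le3$. By Taylor's formula, the conditional mean change of $\phi$ over a frame is at most
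$$\big(-\delta\ell/t+C\ell^3t^{-3/2}\big)\phi.$$
This is negative, since $\ell=O(\ln n)$ and $t\ge t_0$. So $\phi$ is a supermartingale along the frames, and
$$Q\{|M_n|\le\sqrt{t_0}\}\le C(t_0/n)^{1/2+\delta}.$$
Outside this event, $G\le Ce^{-\xi\sqrt{t_0}}$. Now (3.7) gives (ii) with $\gamma=\delta/2$, and hence (i) in this case.

*Case 2: every tie has equal variances.* Since $d$ is not regular, some optimal $F'$ has slope $\xi'\ne\xi$. Use $F^0$ in all free parts, and draw the pads independently and uniformly.

The bits written in each frame are then uniform and independent of the past. Given all the bits, the symbols form a Markov chain under $Q$, with prescribed kernels. Condition also on the writing parts and on the end symbols of the free parts. Lemma 2(iii) gives
$$|Ee^{i\omega Y_{n-T}}|\le\exp\{-c\min(n\omega^2,n/\ln n)\}\qquad(|\omega|\le\omega_0).$$
By (3.4), the following holds on average over the pads, and hence for some fixed choice of them:
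$$E_Q^{\rm ideal}\,G(X_{n-T},Y_{n-T})\le Cn^{-1/2}\|G\|,\qquad\|G\|:=\sum_x\sum_{j\in\mathbb Z}\ \sup_{j\le y<j+1}G(x,y).\tag{3.8}$$
Here $C$ is independent of $T$. It remains to choose final phases with $\|G\|\to0$ as $T\to\infty$.

Suppose first that $\xi'>\xi$, and put $w=T^{1/4}$. Use $F^0$ until $Y\le-w$, and $F'$ from then on. If the switch occurs at value $y'$ with $t$ steps left, then (3.3) bounds the remaining excess-loss probability by $Ce^{-tJ+\xi'y'}$. Let $S_t$ be the increment of $Y$ over $t$ steps of $F^0$. Changing measure up to the switch gives
$$G(x,y)\le C\,E_Q\big[e^{(\xi'-\xi)y'};\ \text{switch}\big]+C\,E_Q\big[e^{-\xi(y+S_T)};\ y+S_T\ge0,\ \text{no switch}\big].$$

The first term is always at most $Ce^{-cw}$. It vanishes for $y>Td_{\max}$, and it is at most $Ce^{-c|y|}$ for $y\le-w$. Its contribution to $\|G\|$ is therefore $O(Te^{-cw})$.

In the second term, the absence of a switch forces $y+S_T\ge Z-w$, where $Z=S_T-\min_{t\le T}S_t$. For each $x$, its contribution is at most $C\,E_Qe^{-\xi\max(Z-w,0)}$. By the invariance principle for finite Markov chains, $Z/\sqrt T$ converges in law to an almost surely positive variable. This contribution also tends to zero.

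If $\xi'<\xi$, switch instead when $Y\ge w$. The first term is estimated symmetrically. The second requires $\max_{t\le T}S_t-S_T<w$. Its contribution is at most a constant times the probability of that event, which tends to zero.

By (3.7) and (3.8), with $k=\lceil C\ln n\rceil$,
$$\limsup_{n\to\infty}\sqrt n\,e^{nJ}P_n^k(d)\le C\|G\|$$
for every $T$. Letting $T\to\infty$ proves (i). ∎

**Remark 1.** The logarithmic threshold already occurs for a memoryless source. Let each symbol be a pair $(U,V)$ of independent components. Let $U$ take the values $1,-1$ with probabilities $1/5,4/5$. Let $V$ take the values $2,0,-2$ with probabilities $1/45,28/45,16/45$. There are two predictions, with losses $2+U$ and $2+V$. Then $d_0=4/3$ and $d_1=3$.

At $d=2$ we have $E2^U=E2^V=4/5$, and both tilted laws are symmetric. The two constant functions therefore form a tie with slope $\ln2$ and variances $1$ and $8/9$. So $P_n^k(2)$ has order $n^{-1/2}(4/5)^n$ for $k\le\varepsilon\ln n$, and is smaller by a power of $n$ for $k\ge C\ln n$.

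**Remark 2.** We do not claim that the order $\sqrt n$ in Theorem 1(b) is sharp. Suppose there is no tie and $d$ is not regular. A predictor with memory size $n$ can compute $Y$ directly, use one optimal function for $n-T$ steps, and then run the final phase of Case 2. This gives $P_n^n(d)=o(P_n^1(d))$. At such levels, unbounded gains begin somewhere between the orders $\sqrt n$ and $n$, and the exact order remains open.
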